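# A Sharp Memory Threshold for Adaptive Derivative Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive causal differentiators run a bank of filters and choose among their outputs at every sample. We determine how much memory such adaptation needs. The target is the $n$-th difference of a signal, assumed bounded, and the data are $T$ samples in white Gaussian noise of known variance. The benchmark is an oracle that, at each sample, picks the window minimizing the usual bias–variance bound for a polynomial fit of degree $p$. We count the bits carried between samples, with the time index supplied for free. There is a sharp threshold at $\mu\log_2T$ bits, where

$$\mu=(p-n+1)\left(n+\tfrac12\right)+\tfrac12 .$$

For any $s>\mu$ and large $T$, a deterministic estimator with $s\log_2T$ bits is within a factor $O(\log T)$ of the oracle, at every sample and on every such signal. Unlimited memory cannot improve this order. For any $s<\mu$, every estimator with $s\log_2T$ bits loses a power of $T$, even when the signal is known to be a single polynomial. To first order, adaptation therefore costs no memory. By contrast, an estimator that combines the outputs of fixed linear filters needs $\Omega(\log T)$ of them to reach the same accuracy.

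## 1 Introduction

Velocity and acceleration estimates are often computed inside a sensor or a controller, one sample at a time and with little storage. The right amount of smoothing changes with the signal. A long window is best during steady motion, and a short one just after a maneuver.

The established solution is a filter bank. The Intersection of Confidence Intervals (ICI) rule [4, 5] and the SURE-based estimator of Murin and Ercan [1] both evaluate several window lengths and then select or blend the results. Recursive heuristics such as the 1€ filter [7] keep only a few numbers, but come with no comparable guarantee. Murin and Ercan compare the computational cost of adaptive rules, and list integration with the 1€ filter as future work. This raises a basic question: does tracking the best window require a bank at all?

A bank with one filter per octave has order $\log T$ registers, or order $\log^2T$ bits at the usual word length. We show that order $\log T$ bits suffice, and we find the leading constant.

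The construction starts from a simple observation. The output of a long filter is useful only when it lies within a few standard deviations of the output of the next shorter filter. In that case its leading digits are already known, and its trailing digits are noise. Only a bounded number of middle digits need to be stored. If the long filter is badly biased, these digits are decoded incorrectly. The decoded value is nevertheless close to the current estimate, so the mistake is harmless.

### 1.1 Related Work

#### 1.1.1 Adaptive Window Selection

Pointwise adaptation goes back to Lepski [2]. Rules that mimic the locally best window are analyzed in [3–5], and their logarithmic loss is unavoidable [2, 6]. The guarantee in [1] has an additive remainder governed by the variance of the shortest filter. None of these results constrains memory. Our oracle inequality has the classical form, and what is new is the memory with which it is attained.

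#### 1.1.2 Estimation with Limited Memory

Approximating sliding-window counts to a fixed relative error takes $\Theta(\log^2T)$ bits [8]. The adaptive windowing method of [9] and the efficient change detectors of [10, 11] keep order $\log T$ numbers. We know of no earlier estimator that attains the pointwise oracle inequality with $O(\log T)$ bits.

For a constant parameter, Leighton and Rivest [12] showed that a time-invariant randomized machine with $W$ states can estimate a probability with mean squared error of order $1/W$, and no better. Time-varying machines are studied in work on the coin problem [13, 14] and, recently, on streaming mean estimation [15]. Closest to our lower bound is the work of Braverman, Garg and Zamir [14]. By following acceptance probabilities through the machine, they located at $T^{-1/3}$ the bias below which testing a coin needs polynomially many states. Lemma 3 below is a Gaussian counterpart of their bound, localized to a chosen set of states. The cube root in it originates with them.

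#### 1.1.3 Modular Arithmetic in Signal Processing

Differences of a running sum that is allowed to overflow are the basis of Hogenauer's filters [16]. Recovering a number from coarse residues at geometric scales is familiar from phase estimation [17]. Unwrapping a residue by prediction is used in modulo analog-to-digital converters [18]. We borrow all three ideas. In our problem the unwrapping may fail at every scale beyond an unknown, time-varying one, and the estimator must tolerate this.

### 1.2 Main Contributions

All results concern the model of Section 2: known Gaussian noise, a bounded derivative and a free time index.

**Adaptation without a bank.** We construct MODE (MOdular Derivative Estimator). It stores one polynomial, one running sum, a few recent samples and some short residues. It attains the pointwise oracle inequality with constant amortized work per sample (Theorems 1 and 2).

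**A limit for filter banks.** Any rule based on $m$ fixed linear filters loses a factor of order at least $T^{1/(9m)}\log T$ against the oracle (Theorem 3).

**The memory threshold.** Real-time estimation within a factor $T^{o(1)}$ of the oracle needs $(\mu-o(1))\log_2T$ bits, even for polynomial signals (Theorem 4). This matches MODE. For velocity estimation with linear fits, the case studied numerically in [1], the threshold is $2\log_2T$ bits.

### 1.3 Organization

Section 2 formulates the problem, and Section 3 defines MODE. Section 4 gives its oracle inequality and compares it with filter banks. Section 5 establishes the threshold, Section 6 treats change detection, and Section 7 concludes. The main proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

### 2.1 Notation

Fix integers $p\ge n\ge0$ and put $k=p-n$. The space of real polynomials of degree at most $k$ is $\mathcal P_k$, and $\Delta x_t=x_t-x_{t-1}$. Logarithms are natural unless a base is shown. Unless stated otherwise, $c$, $C$ and $T_0$ are positive constants depending only on $n$ and $p$. The values of $c$ and $C$ may change between occurrences.

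### 2.2 Signal Model

We scale the known noise variance to one and observe

$$y_t=x_t+w_t,\qquad t=1,\dots,T,$$

where the $w_t$ are independent standard Gaussian variables. The signal $(x_t)_{t\ge1-n}$ is deterministic. As in [1], derivatives are represented by finite differences, and our target is $d_t=\Delta^nx_t$. For $A\ge1$, let

$$\mathcal X_A=\{x:\ |d_t|\le A\ \text{ for }1\le t\le T\}.$$

No smoothness of $d$ is assumed.

### 2.3 The Bias–Variance Tradeoff

For $1\le N\le t$, define

$$b_t(N)=\min_{P\in\mathcal P_k}\ \max_{t-N<s\le t}|d_s-P(s)|,\qquad V(N)=N^{-2n-1}.$$

A least-squares fit of degree $p$ to the last $N>p$ samples estimates $d_t$ with bias $O(b_t(N))$ and variance of order $V(N)$. As is standard in local adaptation [3, 4], the oracle is defined through this nondecreasing bias bound:

$$R_t^*(x)=\min_{1\le N\le t}\{b_t(N)^2+V(N)\}.$$

**Definition 1 (Price).** The price of an estimator on $\mathcal X_A$ is

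$$\sup_{x\in\mathcal X_A}\ \max_{n<t\le T}\ \frac{\mathbb E_x(\hat d_t-d_t)^2}{R_t^*(x)} .$$

### 2.4 Finite-Memory Estimators

**Definition 2 (Memory).** An estimator with $W$ states, or $\log_2W$ bits, has the form

$$(M_t,\hat d_t)=F_t(M_{t-1},y_t,U_t),\qquad M_t\in\{1,\dots,W\}.$$

The initial state is fixed, the maps $F_t$ are measurable, and the $U_t$ are fresh independent random variables.

Only information carried between samples is counted. In particular, the output need not be stored. A device that must keep its own clock needs a further $\lceil\log_2T\rceil$ bits.

## 3 The Modular Derivative Estimator (MODE)

The construction uses a perfect square $B\ge4$, an integer $q$ and a constant $C_0\ge1$. They depend only on $n$ and $p$, and are fixed in Appendix B.1. An integer parameter $g\ge1$ trades memory against accuracy. Put $\lambda=\lceil10\sqrt{(n+1)\log T}\,\rceil$ and $J=\lfloor\log_BT\rfloor$. For each *level* $j\ge0$, let

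$$N_j=B^j,\qquad L_j=2(p+1)N_j,\qquad u_j=\lambda\sqrt{N_j},\qquad \delta_j=2^{n+1}\lambda N_j^{-n-1/2}.$$

Finally, let $\bar A=A+C_0(q+7)\delta_0$ and $Q=\lceil4\bar A\rceil$.

### 3.1 Residues of a Running Sum

Round $y_t$ to the nearest multiple $\tilde y_t$ of $1/\lambda$, and let $S_t=\sum_{s\le t}\tilde y_s$. For $1\le j\le J$, put $Z_j(s)=\lfloor S_s/u_j\rfloor$ and

$$D_j(s)=\frac{u_j}{N_j^{n+1}}\sum_{i=0}^{n+1}(-1)^i\binom{n+1}{i}Z_j(s-iN_j). \tag{1}$$

Let $\mathsf H_j$ be the causal moving average of length $N_j$, applied $n+1$ times. Then $D_j(s)$ estimates $(\mathsf H_jd)(s)$, with error at most $\delta_j$ with high probability.

MODE stores $S_t$ only modulo $2^{n+1}qu_J$. From this register it can read the *residue* $Z_j(t)\bmod 2^{n+1}q$, which has a bounded number of bits. By (1), the residues determine $D_j(s)$ modulo $q\delta_j$.

Level zero uses the raw difference $D_0(s)=\Delta^n\tilde y_s$. MODE keeps the last $p+1$ rounded samples modulo $Q$. From them it computes $z_s$, the representative of $D_0(s)$ modulo $Q$ in $[-Q/2,Q/2)$.

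### 3.2 The Update Schedule

The levels take turns, so that few of them hold residues at once. Write $j^+=g\lceil j/g\rceil$. A positive integer $a$ is an *update of level $j$* if

$$L_j\mid a,\qquad L_{j+1}\nmid a,\qquad (a\bmod L_{j^+})<L_{j+1}. \tag{2}$$

At most one level updates at any time. When $g\mid j$, the last condition is automatic.

An update of level $j\ge1$ at time $a\le T$ uses the residues at the times $a-iN_j$, $0\le i\le p+1$. They are recorded during $[a-L_j/2,a]$ and erased after the update.

**Lemma 1 (Schedule).**

1. At any time, at most $2\lceil J/g\rceil$ updates hold residues.
2. Every update of level $j\ge1$ at time $a$ has a *predecessor*: an update of level $i\in\{j-1,j\}$ at time $a-L_i$. If $g\mid j$, one can take $i=j-1$.

*Proof.* See Appendix A. ∎

### 3.3 The Algorithm

MODE maintains a polynomial $\theta\in\mathcal P_k$, its current model of $d$. A label $\ell$ names the level that last wrote $\theta$.

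> **Algorithm 1: MODE**
>
> Start with $\theta=0$ and $\ell=0$. At each time $t$:
>
> 1. Update the running sum and the sample buffer. Record any residues that are due.
> 2. If $t$ is an update of level $j$, do the following, with $l$ ranging over $0,\dots,k$.
>    - **Predict.** Set $\pi_l=(\mathsf H_j\theta)(t-lN_j)$.
>    - **Unwrap.** If $j=0$, set $\hat D_l=z_{t-l}$. Otherwise let $\hat D_l$ be the number nearest to $\pi_l$ that is congruent to $D_j(t-lN_j)$ modulo $q\delta_j$.
>    - **Keep.** If $j<\ell$ and $\max_l|\hat D_l-\pi_l|\le3\delta_j$, leave $\theta$ and $\ell$ unchanged.
>    - **Write.** Otherwise set $\ell=j$, and find $\varphi\in\mathcal P_k$ with $(\mathsf H_j\varphi)(t-lN_j)=\hat D_l$. Take the largest $i\le j$ with $\max_l|\varphi(t-lN_i)|\le\bar A$. Round these $k+1$ values to multiples of $\delta_i$, and let $\theta$ interpolate them. If there is no such $i$, set $\theta=0$.
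> 3. For $t>n$, output the point $\hat d_t$ of $[z_t-\delta_0,z_t+\delta_0]$ nearest to $\theta(t)$.

Ties are broken by any fixed rule. When $p=n$, the polynomial $\theta$ is a single number.

### 3.4 Memory and Computational Complexity

**Theorem 1 (Resources).** For all $T\ge3$, $A\ge1$ and $g\ge1$, MODE is a deterministic estimator with at most

$$\mu\log_2T+C\left(\frac{\log T}{g}+\log\log T+\log A+1\right)$$

bits, where $\mu=(k+1)(n+\frac12)+\frac12$. In total it performs $O(T)$ arithmetic operations on numbers of $O(\log(AT))$ bits.

*Proof.* See Appendix A. ∎

The polynomial accounts for $(k+1)(n+\frac12)\log_2T$ bits, and the running sum for $\frac12\log_2T$ bits. The residues, which replace the bank, account for the term $g^{-1}\log T$.

## 4 Oracle Inequality for MODE

### 4.1 An Oracle Inequality

**Theorem 2 (Tracking the best window).** Let $T\ge3$, $A\ge1$, $g\ge1$ and $x\in\mathcal X_A$. With probability at least $1-T^{-8}$, simultaneously for all $n<t\le T$,

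$$|\hat d_t-d_t|\le C^g\min_{1\le N\le t}\left\{b_t(N)+\sqrt{V(N)\log T}\right\}. \tag{3}$$

Moreover, for each such $t$,

$$\mathbb E(\hat d_t-d_t)^2\le C^g\min_{1\le N\le t}\left\{b_t(N)^2+V(N)\log T\right\}. \tag{4}$$

In particular, the price of MODE is at most $C^g\log T$.

*Proof.* See Appendix B. ∎

**Remark 1 (Choice of $g$).** Taking $g=1$ gives price $O(\log T)$ with $O(\log(AT))$ bits, which is a fixed number of machine words. For fixed $A$, letting $g$ grow slowly gives price $(\log T)^{1+o(1)}$ with $(\mu+o(1))\log_2T$ bits.

### 4.2 Comparison with Filter Banks

With $K$ candidate windows, ICI and both estimators of [1] are functions of at most $2K$ linear statistics. The next theorem covers every rule of this kind.

**Theorem 3 (Banks must be large).** Let $T\ge T_0$. Let $\hat d_T$ be any function, possibly randomized, of $m\ge1$ fixed linear functionals of $(y_1,\dots,y_T)$. If $\mathbb E_x(\hat d_T-d_T)^2\le\Lambda R_T^*(x)$ for all $x\in\mathcal X_1$, then

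$$\Lambda\ge c\,T^{1/(9m)}\log T .$$

*Proof.* See Appendix C. ∎

Thus price $O(\log T)$ requires $\Omega(\log T)$ filters, even if their outputs are known exactly. Taking $m=T$ recovers the classical fact [2, 6] that every estimator has price at least $c\log T$.

## 5 The Memory Threshold

If $x$ is a polynomial of degree at most $p$, then $R_t^*(x)=V(t)$ and there is no window to choose. This case already requires the leading term of Theorem 1.

**Theorem 4 (Memory lower bound).** Let $T\ge T_0$ and $\Lambda\ge1$. Suppose an estimator with $W$ states satisfies

$$\mathbb E_x(\hat d_t-d_t)^2\le\Lambda\,t^{-2n-1},\qquad n<t\le T, \tag{5}$$

for every polynomial $x\in\mathcal X_1$ of degree at most $p$. Then

$$W\ge T^{\mu}(\Lambda\log T)^{-C}.$$

*Proof.* See Appendix D. ∎

The proof multiplies two requirements. To be accurate at all times, the state must identify one of about $T^{(k+1)(n+1/2)}$ derivative trajectories. To keep learning from weak evidence, the estimator must devote about $\sqrt T$ states to a typical one of them.

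**Corollary 1 (Sharp threshold).** Fix $A\ge1$ and $s>0$. Let $\Pi_T(s)$ be the infimum of the price on $\mathcal X_A$ over estimators with at most $s\log_2T$ bits. For all sufficiently large $T$,

$$c\log T\le\Pi_T(s)\le C_s\log T\quad\text{if }s>\mu,\qquad\qquad \Pi_T(s)\ge T^{c(\mu-s)}\quad\text{if }s<\mu .$$

Here $C_s$ depends only on $n$, $p$ and $s$.

*Proof.* For $s>\mu$, apply Theorems 1 and 2 with a large fixed $g$, and Theorem 3 with $m=T$. For $s<\mu$, apply Theorem 4. ∎

| Target | Local model | $(n,p)$ | Threshold in bits |
|---|---|---|---|
| Position | constant | $(0,0)$ | $\log_2T$ |
| Position | linear | $(0,1)$ | $1.5\log_2T$ |
| Velocity | linear | $(1,1)$ | $2\log_2T$ |
| Velocity | quadratic | $(1,2)$ | $3.5\log_2T$ |
| Acceleration | quadratic | $(2,2)$ | $3\log_2T$ |

## 6 Application to Change Detection

Suppose that $x\in\mathcal X_A$, and that $d_t$ is constant up to time $\tau>n$ and then jumps by $\zeta\ne0$ to another constant. Both constants and $\tau$ are unknown.

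**Corollary 2.** There is a deterministic detector with $O(\log(AT))$ bits that has the following property with probability at least $1-T^{-8}$. It raises no alarm up to time $\tau$, and it raises one by time $\tau+v$, where

$$v=\left\lceil(C\zeta^{-2}\log T)^{1/(2n+1)}\right\rceil,$$

provided that $v\le\min(\tau,T-\tau)$.

*Proof.* Run MODE with $p=n$ and $g=1$. Let $e(N)=C\sqrt{V(N)\log T}$, with the constant from (3). Maintain the intersection of the intervals $[\hat d_t-e(t),\hat d_t+e(t)]$, with endpoints rounded outward to multiples of $e(T)$. Raise an alarm when it becomes empty. This takes two more registers.

When (3) holds, all intervals up to time $\tau$ contain $d_\tau$. The interval at time $\tau$ lies within $3e(\tau)\le 3e(v)$ of $d_\tau$, and the interval at time $\tau+v$ lies within $3e(v)$ of $d_\tau+\zeta$. They are disjoint once $|\zeta|>6e(v)$. ∎

For $n=0$ this is the delay order of [10], obtained here with a fixed number of words.

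## 7 Conclusion

Tracking the locally best window on every signal with bounded derivative takes, to first order, the same memory as following a single polynomial in real time. The common value is $\mu\log_2T$ bits, and a few residues of one running sum can replace the filter bank.

The results are theoretical. The constants in MODE are large and have not been optimized, and we make no claim about its performance on short records. The second-order memory term, the exact price below the threshold and the case of unknown noise variance remain open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

**1) Simultaneous recordings.** Group the levels $1,\dots,J$ by the value of $j^+$. There are $\lceil J/g\rceil$ groups. Within a group, represent time modulo $L_{j^+}$ in $(0,L_{j^+}]$. By (2), the recording intervals of level $j$ are disjoint, and their positions lie in $[L_j/2,L_{j+1})$. These ranges are disjoint for levels that differ by two or more. Each group therefore needs two storage slots, one for its even levels and one for its odd levels.

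**2) Predecessors.** If $g\mid j$, then $(j-1)^+\le j$, so $a-L_{j-1}$ satisfies (2) for level $j-1$.

Otherwise $a\bmod L_{j^+}=vL_j$ with $1\le v<B$. If $v\ge2$, then $a-L_j$ is an update of level $j$. If $v=1$, then $a-L_{j-1}$ has remainder $(B-1)L_{j-1}<L_j$ modulo $L_{j^+}$. Since $(j-1)^+$ is either $j^+$ or $j-1$, it is an update of level $j-1$. ∎

### A.2 Proof of Theorem 1

The state has four parts.

- **The running sum** takes $2^{n+1}q\lambda u_J\le C\sqrt T\log T$ values.
- **The sample buffer** takes at most $(Q\lambda)^{p+1}$ values.
- **The residues** take $O(\lceil J/g\rceil)$ bits by Lemma 1. The clock determines which update owns each slot.
- **The polynomial** is described by $\ell$, the index $i$ of the last write, and $k+1$ integers of absolute value at most $\bar A/\delta_J+1\le CAT^{n+1/2}$.

The time of the last write need not be stored. While the label is $\ell$, every update of level $\ell$ writes. That time is therefore the latest update of level $\ell$, which the clock determines. Adding the logarithms of these counts gives the memory bound.

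Each update takes a bounded number of operations on rationals of $O(\log(AT))$ bits. At time $t$, only levels with $N_j\mid t$ need to be examined, and $\sum_jT/N_j=O(T)$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Choice of Constants

Rescale time by $N_j$. Then $\mathsf H_j$ is convolution with a probability measure on $[0,n+1]$. On $\mathcal P_k$ it is a triangular matrix with unit diagonal and bounded entries, so its inverse is bounded as well. In particular, $\varphi$ in Algorithm 1 is well defined.

Together with Lagrange interpolation, this gives a constant $C_0\ge1$, independent of $B$, such that for every $P\in\mathcal P_k$ and all $j$ and $a$,

$$\max_{|s-a|\le4L_j}|P(s)|\le C_0\min\left\{\max_{0\le l\le k}|P(a-lN_j)|,\ \max_{0\le l\le k}|(\mathsf H_jP)(a-lN_j)|\right\}. \tag{6}$$

Choose a perfect square $B$ with $\sqrt B\ge6C_0$. Then

$$6C_0\delta_j\le\delta_i\qquad\text{whenever }i<j. \tag{7}$$

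By polynomial extrapolation there is a constant $C_1$ with the following property. If $j\ge1$, $i\in\{j-1,j\}$, and $P\in\mathcal P_k$ is bounded by $6C_0\delta_i$ on $[a-L_i,a]$, then $P$ is bounded by $C_1\delta_j$ on $[a-L_j,a]$.

Finally, choose integers $q>2(C_1+3)$ and $\kappa\ge1$ with $B^{\kappa/2}\ge q+7$.

### B.2 Concentration of the Noise

Let $\mathcal E$ be the event that

$$\Big|\sum_{s\in I}(\tilde y_s-x_s)\Big|\le\lambda\sqrt{|I|}\qquad\text{for every interval }I\subset\{1,\dots,T\}.$$

The Fourier series of the rounding error gives

$$|\mathbb E\tilde y_s-x_s|\le\sum_{l\ge1}\frac{e^{-2\pi^2l^2\lambda^2}}{\pi l\lambda}\le\frac1T .$$

The rounding error lies in $[-\frac12,\frac12]$. By Hoeffding's lemma and Hölder's inequality, the independent variables $\tilde y_s-\mathbb E\tilde y_s$ are therefore sub-Gaussian with variance proxy $9/4$. A union bound yields

$$\mathbb P(\mathcal E^c)\le2T^2e^{-2(\lambda-1)^2/9}\le T^{-8(n+1)}. \tag{8}$$

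The identity

$$\frac{(1-z^N)^{n+1}}{1-z}=(1+z+\dots+z^{N-1})^{n+1}(1-z)^n$$

shows that (1), without noise or rounding, equals $(\mathsf H_jd)(s)$. On $\mathcal E$, the errors in the block sums change the sum in (1) by at most $2^n$. The floors change it by at most another $2^n$. Hence, on $\mathcal E$,

$$|D_j(s)-(\mathsf H_jd)(s)|\le\delta_j. \tag{9}$$

This also holds for $j=0$, and it implies $z_s=D_0(s)$. Until the last step of the proof we work on $\mathcal E$, and the argument is deterministic.

### B.3 Locking onto the Signal

Fix $t$. Let $j^*$ be a nonnegative multiple of $g$ such that

$$3L_{j^*}\le t,\qquad b_t(3L_{j^*})\le\delta_{j^*}. \tag{10}$$

Let $t_0$ be the multiple of $L_{j^*}$ with $2L_{j^*}\le t-t_0<3L_{j^*}$. Choose $P\in\mathcal P_k$ with $|d_s-P(s)|\le\delta_{j^*}$ for $t_0<s\le t$.

Call an update *valid* if its time $a$ lies in $(t_0,t]$ and its level $j$ is at most $j^*$. Both $a$ and $t_0$ are then multiples of $L_j$, so the recording interval lies in $(t_0,t]$. By (9),

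$$|D_j(a-lN_j)-(\mathsf H_jP)(a-lN_j)|\le2\delta_j,\qquad 0\le l\le k. \tag{11}$$

Say that the state is *$j$-locked at $a$* if $\ell\ge j$ and

$$|\theta(s)-P(s)|\le6C_0\delta_j\qquad\text{for }|s-a|\le4L_j .$$

A $j$-locked state is also $i$-locked for every $i\le j$.

**Lemma 2 (Locking).**

1. Suppose the state is $j$-locked at $a$. A valid update of level $i<j$ at a time in $(a,a+2L_j]$ leaves $\theta$ and $\ell$ unchanged.
2. Just after a valid update of level $j$ at time $a$, the state is $j$-locked at $a$.

*Proof.* **Part 1.** By (7), $|\theta-P|\le\delta_i$ on the recording interval of the update. Since $\mathsf H_i$ is an average, (11) shows that each true output $D_i$ is within $3\delta_i$ of its prediction. As $3<q/2$, the unwrapping returns the true outputs. Since $\ell\ge j>i$, the keep rule applies.

**Part 2.** We use induction on $a$. We first show that the unwrapping is correct. For $j=0$ this holds because $z_s=D_0(s)$.

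For $j\ge1$, take the predecessor from Lemma 1, of level $i$ at time $a-L_i$. Since $g\mid j^*$, we have $i<j^*$. The time $a-L_i$ is at least $t_0$ and is not a multiple of $L_{j^*}$, so it exceeds $t_0$. Thus the predecessor is valid, and by induction it leaves the state $i$-locked at $a-L_i$.

Only levels below $i$ update in $(a-L_i,a)$, and by Part 1 they change nothing. By the choice of $C_1$, we have $|\theta-P|\le C_1\delta_j$ on $[a-L_j,a]$ just before the update at $a$. Each true output is therefore within $(C_1+2)\delta_j<q\delta_j/2$ of its prediction, and the unwrapping is correct.

Suppose the update keeps $\theta$. Then $\ell>j$, and $|\mathsf H_j(\theta-P)|\le5\delta_j$ at the nodes $a-lN_j$. Inequality (6) gives the lock.

Suppose it writes. Then (6) and (11) give $|\varphi-P|\le2C_0\delta_j$ for $|s-a|\le4L_j$. At the nodes, $|\varphi|\le A+(1+2C_0)\delta_0\le\bar A$, so the rounding is done at level $j$. It adds at most $C_0\delta_j$ to the error, and the new label is $j$. ∎

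### B.4 Updates from Windows That Are Too Long

Assume that $j^*\ge\kappa g$, and put $j_0=j^*-\kappa g$. Let $a\le t$ be the latest update of level at least $j_0$, and let $j$ be its level. Since $g\mid j_0$, at least one of any two consecutive multiples of $L_{j_0}$ is an update of level $j_0$. Hence $t-a<2L_{j_0}\le L_{j^*}$.

We claim that this update leaves the state $j_0$-locked at $a$. If $j\le j^*$, the claim follows from Lemma 2.

Suppose that $j>j^*$. Then $a-L_{j^*}>t_0$ is a valid update of level $j^*$, and only lower levels update between it and $a$. By Lemma 2, just before the update at $a$,

$$|\theta-P|\le6C_0\delta_{j^*}\qquad\text{on }I=[a-3L_{j^*},a+3L_{j^*}].$$

If the update keeps $\theta$, the claim follows. If it writes, the unwrapped values may be wrong, but by construction they satisfy $|\hat D_l-\pi_l|\le q\delta_j/2$. Applying (6) to $\varphi-\theta$ gives

$$|\varphi-P|\le C_0(q+6)\delta_{j^*}\qquad\text{on }I.$$

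The points $a-lN_{j^*}$ lie in $(t_0,t]$, so $|\varphi|\le\bar A$ at these points. The rounding is therefore done at a level $i\ge j^*$, and it adds at most $C_0\delta_{j^*}$ on $I$. The new polynomial satisfies

$$|\theta-P|\le C_0(q+7)\delta_{j^*}\le C_0\delta_{j_0}\qquad\text{on }I.$$

Since $4L_{j_0}\le3L_{j^*}$ and $\ell=j$, the claim is proved.

All updates in $(a,t]$ are valid and have level below $j_0$. By Lemma 2 they change nothing. At time $t$ we therefore have

$$|\theta(t)-d_t|\le6C_0\delta_{j_0}+\delta_{j^*}\le C^g\delta_{j^*}. \tag{12}$$

### B.5 Completion of the Proof

**1) Choice of level.** Let $j^*$ be the largest nonnegative multiple of $g$ satisfying (10), or $0$ if there is none. On $\mathcal E$, the interval in Step 3 of Algorithm 1 contains $d_t$. Thus

$$|\hat d_t-d_t|\le\min\{|\theta(t)-d_t|,\ 2\delta_0\}.$$

Use (12) if $j^*\ge\kappa g$, and the bound $2\delta_0$ otherwise. In both cases $|\hat d_t-d_t|\le C^g\delta_{j^*+g}$.

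**2) Comparison with any window.** Let $N\le t$. If $N<3L_{j^*+g}$, then $\delta_{j^*+g}\le C\sqrt{V(N)\log T}$. Otherwise, the maximality of $j^*$ gives

$$b_t(N)\ge b_t(3L_{j^*+g})>\delta_{j^*+g}.$$

Together with (8), this proves (3).

**3) Expectation.** On every outcome, $|z_t-d_t|\le3|D_0(t)-d_t|$. Indeed, if $z_t\ne D_0(t)$, then $|D_0(t)-d_t|\ge Q/4$, while $|z_t-d_t|\le3Q/4$. Hence $\mathbb E(\hat d_t-d_t)^4\le C\lambda^4$. By Cauchy–Schwarz and (8), the event $\mathcal E^c$ contributes at most $C\lambda^2T^{-4(n+1)}\le CV(T)\log T$ to the mean squared error. This proves (4). ∎

## Appendix C: Proof of Theorem 3

We may assume $\Lambda\le T^{1/8}$, since otherwise the claim holds. Let $\mathsf P$ be the orthogonal projection of $\mathbb R^T$ onto the span of the $m$ functionals, and put $\gamma^2=\frac14\log T$. For $T^{1/4}\le N\le T^{1/2}$, let $\mathcal C_N$ be the set of $x\in\mathcal X_1$ for which $d$ is constant on the last $N$ samples. This set is convex and symmetric. On it the root mean squared error is at most

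$$e_N=\sqrt{\Lambda V(N)}\le T^{-1/16}.$$

**1) A two-point bound.** We use the argument of [2, 6]. Suppose that $x\in\mathcal C_N$, $\|\mathsf Px\|\le\gamma$ and $d_T>4e_N$. The event $E=\{\hat d_T>2e_N\}$ has probability at least $3/4$ under $x$. Under the zero signal its probability is at most $V(T)/(4V(N))\le T^{-1/2}/4$. Cauchy–Schwarz, applied to the likelihood ratio of $\mathsf Py$, gives

$$\mathbb P_x(E)^2\le e^{\gamma^2}\,\mathbb P_0(E)\le\tfrac14 .$$

This is a contradiction, so no such $x$ exists.

**2) A filter for each window.** By Step 1, the convex set $\{(\mathsf Px,d_T):x\in\mathcal C_N\}$ is disjoint from the open convex set $\{(v,z):\|v\|<\gamma,\ z>4e_N\}$ in $\operatorname{ran}\mathsf P\times\mathbb R$. Separate them by a hyperplane. Its coefficient of $z$ is nonzero, because $0\in\mathcal C_N$. Normalizing and using symmetry, we obtain $h_N\in\operatorname{ran}\mathsf P$ with

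$$|h_N^{\top}x-d_T|+\gamma\|h_N\|\le4e_N\qquad\text{for all }x\in\mathcal C_N. \tag{13}$$

**3) Test signals.** Fix a smooth function $f$ on $(-\infty,0]$ that equals $u^n/n!$ on $[-2,0]$ and vanishes for $u\le-3$. Put $c_1=1/\|f^{(n)}\|_\infty$ and $\phi_N(s)=c_1N^nf((s-T)/N)$. Then $\phi_N\in\mathcal C_N$, its $n$-th difference at $T$ is $c_1$, and $\|\phi_N\|\le CN^{n+1/2}$. By (13),

$$c_1-4e_N\le h_N^{\top}\phi_N\le C\sqrt\Lambda/\gamma .$$

Hence $\Lambda\ge c\log T$. This proves the theorem when $\varrho=\lfloor T^{1/(5m)}\rfloor$ equals $1$.

**4) Counting dimensions.** Suppose $\varrho\ge2$, so that $m\le\log_2T$. For $0\le i\le m$, write $h_i$ and $\phi_i$ for the vectors associated with $N=\lceil T^{1/4}\rceil\varrho^i$. The $m+1$ vectors $h_i$ are linearly dependent, so the matrix $(h_i^{\top}\phi_l/c_1)_{i,l}$ is singular.

Write this matrix as $\mathsf U+\mathsf E$, where $\mathsf U_{il}=\mathbf 1\{l\ge i\}$. By (13),

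$$|\mathsf E_{il}|\le CT^{-1/16}\quad(l\ge i),\qquad\qquad|\mathsf E_{il}|\le C\gamma^{-1}\sqrt\Lambda\,\varrho^{-(i-l)/2}\quad(l<i).$$

In the maximum row-sum norm, $\|\mathsf U^{-1}\|=2$. Singularity therefore forces $\|\mathsf E\|\ge1/2$. For large $T$ this gives $\Lambda\ge c\varrho\log T$, which completes the proof. ∎

## Appendix D: Proof of Theorem 4

Put $T_1=\lfloor T/2\rfloor$ and $\Gamma=\Lambda\log T$. We may assume $\Gamma\le T^{c_0}$ for a small constant $c_0$. Otherwise the theorem is trivial for $C\ge\mu/c_0$.

### D.1 Sensitivity of a Finite-State Estimator

**Lemma 3.** Fix a signal and an event $E$ determined by $\hat d_{T_1}$. Let $G$ be a set of time–state pairs $(t,m)$ with $0\le t<T_1$, and put $\omega=\sum_{t=0}^{T_1-1}\mathbb P((t,M_t)\notin G)$. Then

$$\sum_{t=1}^{T_1}\big|\mathbb E[w_t\mathbf 1_E]\big|\le2\sqrt{\log T}\,\big(|G|^{1/3}+\omega^{1/2}\big)+1 .$$

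*Proof.* Let $X_t$ be the conditional probability of $E$ given all randomness up to time $t$. This is a martingale in $[0,1]$, and for $t<T_1$ it is a function of $M_t$. Define

$$\pi_{t,m}=\mathbb P(M_t=m),\qquad v_{t,m}=\mathbb E\big[\,|X_{t+1}-X_t|\ \big|\ M_t=m\big],$$

with $v_{t,m}=0$ when $\pi_{t,m}=0$.

We have $\mathbb E[w_t\mathbf 1_E]=\mathbb E[w_t(X_t-X_{t-1})]$. The event $|w_t|>2\sqrt{\log T}$ contributes at most $T^{-2}$ to this expectation. It therefore suffices to prove $\sum_{t,m}\pi_{t,m}v_{t,m}\le|G|^{1/3}+\omega^{1/2}$.

Orthogonality of martingale increments gives

$$\sum_{t,m}\pi_{t,m}v_{t,m}^2\le1. \tag{14}$$

Now run an independent copy $(M_t',X_t')$. The process $|X_t-X_t'|$ is a submartingale in $[0,1]$. On the event $M_t=M_t'=m$ it equals zero, and the next increments of the two copies are independent and centered. By Jensen's inequality, its conditional expected increment on this event is at least $v_{t,m}$. Summing the expected increments gives

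$$\sum_{t,m}\pi_{t,m}^2v_{t,m}\le1. \tag{15}$$

Since $\pi v=(\pi v^2)^{1/3}(\pi^2v)^{1/3}$, Hölder's inequality with (14) and (15) bounds the sum over $G$ by $|G|^{1/3}$. Cauchy–Schwarz with (14) bounds the remaining sum by $\omega^{1/2}$. ∎

### D.2 A Random Polynomial and Its Good States

Let

$$d_t=\sum_{l=0}^ka_l(t/T)^l,\qquad\mathbf a\in[0,\alpha]^{k+1},$$

where $\alpha\le1/(k+1)$ is a small constant fixed in Lemma 4. Together with the initial values $\boldsymbol\nu=(x_{1-n},\dots,x_0)\in[-Y,Y]^n$, this determines a polynomial $x\in\mathcal X_1$ of degree at most $p$. We give $(\mathbf a,\boldsymbol\nu)$ the uniform prior, with $Y$ large. For $n=0$ there is no $\boldsymbol\nu$.

Put

$$\eta=\Gamma^{-2},\qquad\rho=\Gamma^{2n+4}\,T^{-n-1/2}.$$

Let $h$ be the largest power of two with $(k+1)h\le T/2$ and $\rho h^{n+1/2}\le\alpha$. For small $c_0$ and large $T$, we have $\eta T>n+1$ and $h\ge\max(1,T\Gamma^{-C})$. For $\eta T\le t<T_1$, define the check times

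$$\mathcal T_t=\{t+l2^i:\ 1\le l\le k+1,\ 1\le2^i\le h\}.$$

For such $t$, call $(t,m)$ *good for $x$* if the estimator, started from state $m$ at time $t$ and fed noisy samples of $x$, satisfies

$$\mathbb P(|\hat d_s-d_s|>\rho)\le\tfrac14\qquad\text{for every }s\in\mathcal T_t .$$

Let $G(x)$ be the set of good pairs.

By (5) and Chebyshev's inequality, $\mathbb P_x(|\hat d_s-d_s|>\rho)\le\Gamma^{-5}$ for $s\ge\eta T$. Markov's inequality and a union bound then show that $(t,M_t)$ fails to be good with probability at most $4|\mathcal T_t|\Gamma^{-5}\le\eta$. Counting the times $t<\eta T$ as well, Lemma 3 applies to $G(x)$ with

$$\omega\le3\eta T. \tag{16}$$

### D.3 A Good State Identifies the Derivative

**Lemma 4.** Let $\alpha$ be small enough. Suppose $(t,m)$ is good for two signals $x,x'$ of the family that agree at the $n$ times $t-n+1,\dots,t$. Then

$$\|\mathbf a-\mathbf a'\|_\infty\le r,\qquad\text{where } r=\Gamma^CT^{-n-1/2}.$$

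*Proof.* Let $P=d-d'\in\mathcal P_k$. We prove by induction on $i$, for $2^i\le h$, that

$$|P(t+l2^i)|\le2\rho,\qquad 1\le l\le k+1. \tag{17}$$

On $I_i=(t,t+(k+1)2^i]$ we have

$$|P|\le C\alpha\,2^{-i(n+1/2)},$$

with $C$ independent of $\alpha$. For $i=0$ this follows from $|P|\le(k+1)\alpha$. For $i\ge1$, interpolation from (17) at stage $i-1$ gives $|P|\le C\rho$ on $I_i$, and $\rho\le\alpha h^{-n-1/2}$.

The two signals agree at the $n$ times preceding $I_i$. Summing $n$ times gives $|x_s-x_s'|\le C\alpha2^{-i/2}$ on $I_i$, so their Euclidean distance on $I_i$ is at most $C\alpha$. For small $\alpha$, the two laws of the data on $I_i$ are thus at total variation distance less than $1/2$.

Start the estimator from $m$ at time $t$, and let $s=t+l2^i$. Under $x$, the event $|\hat d_s-d_s|\le\rho$ has probability at least $3/4$, and the event $|\hat d_s-d_s'|\le\rho$ has probability greater than $1/4$. The two events intersect, which proves (17).

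Interpolating from the nodes with spacing $h$ gives $|P|\le C\rho(T/h)^k$ on $[0,T]$. The bound on the coefficients follows. ∎

We next bound the prior probability that a fixed pair $(t,m)$ is good. The vector $(x_{t-n+1},\dots,x_t)$ has the form $\mathsf L_t(\boldsymbol\nu+\mathsf K_t\mathbf a)$ for fixed matrices $\mathsf L_t$ and $\mathsf K_t$. Here $\mathsf L_t$ is invertible, because a polynomial of degree below $n$ is determined by $n$ consecutive values.

The change of variables $(\mathbf a,\boldsymbol\nu)\mapsto(\mathbf a,\boldsymbol\nu+\mathsf K_t\mathbf a)$ preserves volume. For $Y$ large enough, the new second coordinate lies in $[-2Y,2Y]^n$ for every $t\le T$. For each value of that coordinate, Lemma 4 confines the vectors $\mathbf a$ for which $(t,m)$ is good to a cube of side $r$. The prior probability is therefore at most $2^n(r/\alpha)^{k+1}$. Summing over pairs,

$$\mathbb E_{\rm prior}|G(x)|\le TW\,\Gamma^C\,T^{-(k+1)(n+1/2)}. \tag{18}$$

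### D.4 Completion of the Proof

**1) Accuracy forces sensitivity.** Let $e=\sqrt{\Lambda V(T_1)}$. Split the range $[0,\alpha]$ of $a_0$ into equal segments of length between $4e$ and $8e$. Fix a segment and all the other parameters. Let $E$ be the event that $\hat d_{T_1}$ exceeds the value of $d_{T_1}$ at the midpoint of the segment.

By (5), the probability of $E$ is at most $1/4$ at the left endpoint and at least $3/4$ at the right endpoint. The average of $\partial\mathbb P_x(E)/\partial a_0$ over the segment is thus at least $1/(16e)$.

**2) Sensitivity forces many good states.** We have $\partial x_t/\partial a_0=\binom{t+n-1}{n}\le T^n$. Differentiating the Gaussian density gives

$$\frac{\partial\,\mathbb P_x(E)}{\partial a_0}=\sum_{t=1}^{T_1}\frac{\partial x_t}{\partial a_0}\,\mathbb E_x[w_t\mathbf 1_E]\le T^n\sum_{t=1}^{T_1}\big|\mathbb E_x[w_t\mathbf 1_E]\big| .$$

Apply Lemma 3 with $G(x)$ and (16), average over the prior, and use Jensen's inequality. After division by $T^n\sqrt{\log T}$, this yields

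$$c\sqrt{T/\Gamma}\le2\big(\mathbb E_{\rm prior}|G(x)|\big)^{1/3}+\frac{2\sqrt{3T}}{\Gamma}+1 .$$

Since $\log T\le\Gamma\le T^{c_0}$, the last two terms are negligible for large $T$. Hence

$$\mathbb E_{\rm prior}|G(x)|\ge c\,(T/\Gamma)^{3/2}.$$

**3) Counting.** Comparing this with (18) gives

$$W\ge T^{(k+1)(n+1/2)+1/2}\,\Gamma^{-C}=T^\mu(\Lambda\log T)^{-C}.$$

∎
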